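# POLYTREE LEARNING WITH NEARLY SUBADDITIVE LOCAL SCORES: A TIGHT FACTOR INDEPENDENT OF THE IN-DEGREE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In score-based polytree learning, every node chooses a parent set so that the skeleton is a forest and the sum of the local scores is maximum. Recent work found that benchmark scores often satisfy the set-based submodular inequality up to a modest factor $1+\epsilon$. The approximation factor derived from this property grows linearly with the in-degree bound $k$, as it does for arbitrary scores. We ask whether this growth is necessary and show that it is not. We give a $2(1+\epsilon)$-approximation that runs in expected polynomial time for every $k$. It needs the inequality only for disjoint sets, so subadditivity already suffices for a factor of 2. Under this weaker assumption, every smaller constant factor is NP-hard for each $\epsilon\ge0$. Under the original assumption, our factor is optimal up to an additive 1. For score-equivalent functions we find a jump: the problem is solvable exactly at $\epsilon=0$, whereas the threshold is $2(1+\epsilon)$ for every $\epsilon>0$.

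## 1 INTRODUCTION

A polytree is a Bayesian network whose skeleton has no cycle. To learn one from data, one assigns a *local score* to each candidate parent set of each node and looks for the polytree with the largest total score. This is NP-hard (Dasgupta, 1999). If parent sets have size at most $k$, a greedy algorithm achieves the factor $k+1$. For arbitrary scores this is optimal up to logarithmic factors under the Unique Games Conjecture (Harviainen et al., 2026). Substantially better guarantees must therefore use properties of the scores.

Anonymous (2027) proposed to use submodularity. Their local-search algorithm `LS-PT` is a 2-approximation for submodular scores, and they extended its analysis to several measures of distance from submodularity. On their benchmarks, only one measure gave useful bounds. This is their *set-based violation*, the least $\epsilon_{\rm set}\ge0$ such that every local score function satisfies

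$$s_v(S\cup T)+s_v(S\cap T)\le(1+\epsilon_{\rm set})\big(s_v(S)+s_v(T)\big)\quad\text{for all }S,T. \tag{1}$$

It is also the only measure for which their factor, $2+2k\epsilon_{\rm set}/(1+\epsilon_{\rm set})$, depends on $k$. For any fixed positive violation, this factor has the same order of growth as the one for arbitrary scores. We thus ask: *does a bounded violation permit a constant factor, and what does the violation really cost?*

The answer is governed by a smaller quantity, the *subadditivity violation* $\epsilon_{\rm sub}\le\epsilon_{\rm set}$, for which (1) is required only of disjoint sets. We give a $2(1+\epsilon_{\rm sub})$-approximation for every $k$ (Theorem 3.1). The guarantee holds on every run, and the expected running time is polynomial, whereas no polynomial bound is known for `LS-PT`. We prove that this factor is optimal for every value of $\epsilon_{\rm sub}$, and that the optimal factor in terms of $\epsilon_{\rm set}$ lies between $1+2\epsilon_{\rm set}$ and $2+2\epsilon_{\rm set}$ (Theorem 3.5). A new algorithm is needed, since `LS-PT` can indeed lose a factor linear in $k$ (Proposition 3.6).

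Our algorithm builds many polytrees at once. It samples parent sets from a linear program and offers each sample to two of the polytrees, which must divide its arcs between them. However they divide it, together they retain a $1/(1+\epsilon_{\rm sub})$ fraction of its score. The main work is to show that almost all samples can be divided simultaneously without closing a cycle.

We also study score-equivalent functions such as BDeu. For these, subadditivity makes a maximum-weight spanning forest optimal. Yet any positive violation restores the full hardness of $2(1+\epsilon_{\rm sub})$ once $k$ is large (Theorem 4.2).

**Related work.** For exactly monotone submodular scores, general matroid algorithms give a factor of $e/(e-1)$ without an in-degree bound (Calinescu et al., 2011) and factors arbitrarily close to 2 with one (Lee et al., 2010). Extensions to non-submodular objectives, such as that of Gatmiry & Gomez-Rodriguez (2018), compare marginal gains with each other, which (1) does not allow. To our knowledge, no factor independent of $k$ has been published for polytrees under subadditivity or under (1).

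The closest work in technique is Feige's (2009) 2-approximation for allocating items to subadditive bidders. We take from it the *guiding graph*, whose vertices are solutions and whose edges carry sets that are split between their endpoints. In that setting, conflicts can be resolved separately for each item. Cycles have no such decomposition, so both our splitting rule and its analysis are different. Our basic hardness construction adapts the three-valued utilities used for subadditive auctions (Dobzinski et al., 2010; Feige, 2009).

Our relaxation uses the hypergraphic subtour constraints of Warme (1998); see also Goemans et al. (2012). The subspace inequalities we derive from them are of the kind found in fractional matroid matching (Vande Vate, 1992) and Brascamp–Lieb theory (Bennett et al., 2008). The link between placements and linear independence is familiar from cuckoo hashing (Dietzfelbinger et al., 2010). Our rank estimate is inspired by pinning and cavity arguments for sparse random matrices (Coja-Oghlan et al., 2020), but it is proved from scratch.

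## 2 PRELIMINARIES

Statements carrying a ★ are proved in the appendix. Let $N$ be a set of $n$ nodes. An arc set $D$ is a *polytree* if it has no undirected cycle, where two opposite arcs count as a cycle. We write $D_v$ for the parent set of $v$, and we identify a parent set with its arcs. We abbreviate $P\cup\{v\}$ by $P+v$ and $\max\{y,0\}$ by $y^+$.

As in Anonymous (2027), the input lists for each node $v$ a family of *stored* parent sets that is closed under subsets, together with their scores $s_v(P)$. Scores are nonnegative rationals with $s_v(\emptyset)=0$. They need not be monotone. The largest size of a stored set is $k$, and $|\mathcal I|$ is the input length.

**Polytree Learning (PT)**
*Instance:* A node set $N$, stored parent sets, and their scores.
*Task:* Among the polytrees $D$ with only stored parent sets, find one that maximizes $s(D):=\sum_v s_v(D_v)$.

We call the optimum OPT. It does not change if every other parent set is allowed and receives the score of its best stored subset.

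NEARLY SUBADDITIVE FUNCTIONS. The *subadditivity violation* is the least $\epsilon_{\rm sub}\ge0$ such that

$$s_v(P)\le(1+\epsilon_{\rm sub})\big(s_v(Q)+s_v(P\setminus Q)\big)\quad\text{for all }v,\text{ all stored }P,\text{ and all }Q\subseteq P. \tag{2}$$

The scores are *subadditive* if $\epsilon_{\rm sub}=0$. Taking disjoint sets in (1) gives $\epsilon_{\rm sub}\le\epsilon_{\rm set}$. Hence $2(1+\epsilon_{\rm sub})\le2+2k\epsilon_{\rm set}/(1+\epsilon_{\rm set})$ whenever $1+\epsilon_{\rm set}\le k$. Outside this range, the latter factor is worse than $k+1$.

Our factor is also at most each of the three factors in Theorem 3.5 of Anonymous (2027). To see this, suppose that the marginal gain of an element grows by a factor of at most $1+\epsilon$ when the base set is enlarged. For disjoint $S,T$, adding the elements of $T$ one by one gives $s_v(S\cup T)\le s_v(S)+(1+\epsilon)s_v(T)$. Averaging with the symmetric inequality yields $2(1+\epsilon_{\rm sub})\le2+\epsilon$. All three factors are at least $2+\epsilon$ for the least such $\epsilon$.

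ARCS AS VECTORS. All vector spaces are over $\mathbb F_2$. The arc $(u,v)$ is represented by $\chi_u+\chi_v\in\mathbb F_2^N$, where $\chi_u$ is the unit vector of $u$. An arc set is a polytree exactly if its vectors form a linearly independent family. For $X\subseteq N$, let $H_X$ be the space of even-weight vectors supported in $X$. Then $\dim H_X=(|X|-1)^+$ and $H_X\cap H_C=H_{X\cap C}$. The arcs of a parent set $P$ of $v$ form a basis of $H_{P+v}$.

## 3 A TIGHT APPROXIMATION FOR NEARLY SUBADDITIVE SCORING FUNCTIONS

We now present the algorithm `Split-PT`. It does not need to know the violation.

**Theorem 3.1.** *`Split-PT` always returns a polytree of score at least $\mathrm{OPT}/(2(1+\epsilon_{\rm sub}))$. Its expected running time is $|\mathcal I|^{O(1)}$, with an exponent independent of $k$ and $\epsilon_{\rm sub}$.*

### 3.1 DESCRIPTION OF THE ALGORITHM `Split-PT`

**The relaxation.** We use a variable $x_{v,P}\ge0$ for each stored parent set, including the empty ones. We maximize $\sum_{v,P}s_v(P)\,x_{v,P}$ subject to

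$$\sum_P x_{v,P}=1\qquad(v\in N), \tag{3}$$

$$\sum_{v,P}x_{v,P}\,\big(|(P+v)\cap C|-1\big)^+\le|C|-1\qquad(\emptyset\ne C\subseteq N). \tag{4}$$

To absorb a small rounding error, we guess the highest-scoring parent set $P^*$ of an optimal polytree, together with its node $v^*$. Put $s^*:=s_{v^*}(P^*)$. The program $\mathrm{LP}(v^*,P^*)$ has the additional constraints that $x_{v^*,P^*}=1$ and that $x_{v,P}=0$ whenever $s_v(P)>s^*$.

**The guiding graph.** Set

$$t:=1+4n\lceil\log_2(16n)\rceil,\qquad m:=128n^2t.$$

The guiding graph is a random multigraph on $[m]=\{1,\dots,m\}$, whose vertices we call *copies*. For each node $v\ne v^*$, it contains a uniformly random perfect matching $M_v$ of the copies. Each edge $e\in M_v$ receives a label $P_e$, which equals $P$ with probability $x_{v,P}$. All these choices are independent.

**Placements.** An edge $e\in M_v$ carries one *token* for each arc $(u,v)$ with $u\in P_e$. A *placement* gives some of the tokens to copies, each to one endpoint of its edge. Let $A_c$ consist of the arcs of $P^*$ and the arcs whose tokens go to copy $c$. We require every $A_c$ to be a polytree. An edge is *complete* if all its tokens are placed.

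Each copy meets exactly one edge $e$ of $M_v$. The parent set of $v$ in that copy is thus a subset of $P_e$, and so it is stored.

**Algorithm 1** (`Split-PT`).

1. Set $A:=\emptyset$.
2. For each node $v^*$ and each stored parent set $P^*$ of $v^*$ with $s^*>0$:
   - (a) Compute an optimal solution $x$ of $\mathrm{LP}(v^*,P^*)$ and its value $Z$.
   - (b) Draw a guiding graph and compute a placement with as many tokens as possible.
   - (c) Put $Y:=\frac2m\sum_{v\ne v^*}\sum_{e\in M_v\text{ complete}}s_v(P_e)$. If $Y<Z-2s^*$, go back to (b).
   - (d) Replace $A$ by the best of $A,A_1,\dots,A_m$.
3. Return $A$.

### 3.2 PROOF OF THE APPROXIMATION GUARANTEE

We need two properties of the relaxation. The second is used in Section 3.3.

**Lemma 3.2 (★).** *(a) The indicator vector of every feasible polytree satisfies (3) and (4).*

*(b) If $x\ge0$ satisfies (4), then every subspace $F\subseteq H_N$ satisfies*

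$$\sum_{v,P}x_{v,P}\dim(H_{P+v}\cap F)\le\dim F.$$

Write $\beta:=1+\epsilon_{\rm sub}$ and consider a placement that passes the test in Step 2(c). The label of a complete edge $e\in M_v$ is partitioned into the parent sets of $v$ in the two endpoints of $e$. By (2), these two sets have total score at least $s_v(P_e)/\beta$. Incomplete edges contribute nonnegative amounts. Since $\beta\ge1$, we obtain

$$\frac1m\sum_{c=1}^m s(A_c)\ \ge\ s^*+\frac{Y}{2\beta}\ \ge\ s^*+\frac{Z-2s^*}{2\beta}\ \ge\ \frac{Z}{2\beta}.$$

If $\mathrm{OPT}>0$, the correct guess is among those tried, and for it Lemma 3.2(a) gives $Z\ge\mathrm{OPT}$. If $\mathrm{OPT}=0$, the empty polytree is optimal. This proves the guarantee. What remains, and is the core of the proof, is that the test is passed with good probability.

### 3.3 RUNNING-TIME ANALYSIS

**Time per step.** Each program $\mathrm{LP}(v^*,P^*)$ is feasible, because $P^*$ alone is a polytree. Note that $(|X\cap C|-1)^+=|X\cap C|-\mathbf 1[X\cap C\ne\emptyset]$. The slack of (4) is therefore a submodular function of $C$. We separate (4) by minimizing it over the sets containing $u$, for each $u\in N$. Thus Step 2(a) takes polynomial time (Grötschel et al., 1988).

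A placement is a set of token–endpoint pairs that is independent in two matroids. The first allows each token to be used once. The second is the direct sum, over the copies, of the graphic matroid with $P^*$ contracted. So Step 2(b) is an instance of matroid intersection, which is solvable in polynomial time (Schrijver, 2003).

**Number of repetitions.** Fix a guess. Let $V^*:=H_{P^*+v^*}$ and $W:=H_N/V^*$. For $v\ne v^*$, let $V_v$ be the image of $H_{P+v}$ in $W$, where $P$ is drawn with probability $x_{v,P}$.

In Lemma 3.2(b), the node $v^*$ contributes $\dim V^*$ for every subspace that contains $V^*$. Applying the lemma to $V^*$ itself shows that $H_{P+v}\cap V^*=\{0\}$ whenever $v\ne v^*$ and $x_{v,P}>0$. Hence the arcs of each label remain independent in $W$. Applying it to the preimage of a subspace $F\subseteq W$ gives

$$\sum_{v\ne v^*}\mathbb E\dim(V_v\cap F)\le\dim F\qquad\text{for every subspace }F\subseteq W. \tag{5}$$

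For an edge $e$ of the guiding graph, let $V_e\subseteq W$ be the span of its arcs. A *flow* $z$ chooses a vector $z_e\in V_e$ for every edge. Its *excess* at a copy $c$ is $\partial_cz:=\sum_{e\ni c}z_e$, and it is *balanced* at $c$ if $\partial_cz=0$. Let $K$ be the space of flows that are balanced at every copy. This space bounds the number of tokens we lose.

**Lemma 3.3 (★).** *Some placement leaves at most $\dim K$ tokens unplaced.*

The next lemma is our main technical result. It uses nothing about graphs beyond (5).

**Lemma 3.4 (★).** *Let $\dim W\le n$, and let the labels on each matching $M_v$ be independent copies of a random subspace $V_v\subseteq W$. If (5) holds, then $\mathbb E\dim K\le m/4$.*

The idea is to drop the balance condition at $t$ copies, force the flow on their edges to be zero, and then reopen these copies one after another. Once (5) has a little slack, the expected gain in dimension grows geometrically from one copy to the next, up to a small error. The last gain is at most $n$, so the first one is tiny. The first gain in turn controls how much of $K$ is visible at a typical copy.

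We can now finish the proof of Theorem 3.1. If all edges counted towards $Y$, its expectation would be $Z-s^*$. By Lemmas 3.3 and 3.4, at most $m/4$ edges are incomplete in expectation, and each has score at most $s^*$. Hence

$$\mathbb EY\ge Z-\tfrac32s^*,\qquad\text{and always}\quad 0\le Y\le ns^*.$$

If $Z\le2s^*$, the test always succeeds. Otherwise

$$\mathbb EY\le Z-2s^*+ns^*\Pr[Y\ge Z-2s^*],$$

so the test succeeds with probability at least $1/(2n)$. Each of the at most $|\mathcal I|$ guesses therefore needs at most $2n$ repetitions in expectation. □

### 3.4 LIMITS OF APPROXIMATION AND OF LOCAL SEARCH

The next theorem shows that no randomized polynomial-time algorithm improves on Theorem 3.1 by a constant for all $k$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

**Theorem 3.5 (★).** *Fix a rational $\epsilon\ge0$ and a constant $\alpha\ge1$. In each of the following cases, there is a constant $k$ for which approximating PT with monotone scores within $\alpha$ is NP-hard:*

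1. *$\alpha<2+2\epsilon$, on instances with $\epsilon_{\rm sub}\le\epsilon$;*
2. *$\alpha<1+2\epsilon$, on instances with $\epsilon_{\rm set}\le\epsilon$.*

A move of `LS-PT` replaces one parent set and deletes other arcs to restore acyclicity. It is made only if the score strictly increases. No better analysis can remove $k$ from the guarantee of this algorithm.

**Proposition 3.6 (★).** *For every rational $\epsilon>0$ and every $k\ge2$, there is an instance with monotone scores and $\epsilon_{\rm set}\le\epsilon$ on which `LS-PT` with steepest ascent loses a factor of at least $(1+2\epsilon(k-1))/(1+2\epsilon)$. For $\epsilon=1/2$, the scores are subadditive and the loss is at least $k/2$.*

## 4 SCORE-EQUIVALENT FUNCTIONS

### 4.1 A JUMP AT ZERO VIOLATION

We call the scores *score-equivalent* if there is a single set function $\psi$ such that $s_v(P)=\psi(P+v)-\psi(P)$ for all $v$ and all $P\subseteq N\setminus\{v\}$ with $|P|\le k$. After normalization, BDeu and BIC have this form. It implies $s_v(\{u\})=s_u(\{v\})$.

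Under this symmetry, a maximum-weight forest, oriented away from a root in each component, is an optimal network of in-degree one (Chow & Liu, 1968; Heckerman et al., 1995). We call it the *Chow–Liu forest*. Dasgupta (1999) compared it with the best polytree in terms of entropy. In our setting, the comparison is a simple observation.

**Proposition 4.1.** *If $s_v(\{u\})=s_u(\{v\})$ for all $u\ne v$, then the Chow–Liu forest is a $(1+\epsilon_{\rm sub})^{\lceil\log_2k\rceil}$-approximation. In particular, it is optimal for subadditive scores.*

*Proof.* Repeatedly halving $P$ and applying (2) gives

$$s_v(P)\le(1+\epsilon_{\rm sub})^{\lceil\log_2k\rceil}\sum_{u\in P}s_v(\{u\}).$$

Sum this over the parent sets of an optimal polytree. Its skeleton is a forest, and so it weighs no more than the Chow–Liu forest. □

One might now hope for a factor that is independent of $k$ and tends to 1 as the violation tends to 0. This is impossible.

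**Theorem 4.2 (★).** *For every rational $\epsilon>0$ and every $\alpha$ with $1\le\alpha<2+2\epsilon$, there is a constant $k$ for which approximating PT within $\alpha$ is NP-hard on score-equivalent instances with $\epsilon_{\rm sub}\le\epsilon$.*

### 4.2 IMPLIED APPROXIMATION FACTORS ON BENCHMARKS

Anonymous (2027, Table 1) reports the set-based violation of pruned BDeu scores on sets of size at most $k$. These values bound $\epsilon_{\rm sub}$ from above, and Table 1 inserts them into our guarantees. Pruning replaces each score by the best score of a subset, so singleton scores remain symmetric. We ran no new experiments.

*Table 1: Guaranteed factors. "Previous" is the better of the two factors reported by Anonymous (2027). We omit mushroom, for which only a lower bound on the violation is reported.*

| | adult | car | chess-KRK | dna | nursery | solar-flare | vote |
|---|---|---|---|---|---|---|---|
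| $k$ | 3 | 4 | 3 | 4 | 4 | 3 | 3 |
| violation | 0.2935 | 0.5757 | 3.71 | 0.0984 | 1.23 | 0.1621 | 0.1436 |
| previous | 3.36 | 4.92 | **4** | 2.72 | 5 | 2.84 | 2.75 |
| Theorem 3.1 | 2.59 | 3.15 | 9.42 | 2.20 | **4.46** | 2.32 | 2.29 |
| Proposition 4.1 | **1.67** | **2.48** | 22.2 | **1.21** | 4.97 | **1.35** | **1.31** |

Theorem 3.1 improves the previous factor on six datasets. Because $k$ is small and BDeu is score-equivalent, Proposition 4.1 is better still on five of them. By Theorem 4.2, this advantage cannot persist in the worst case for large $k$.

## 5 CONCLUSION

A bounded set-based violation permits a constant approximation factor for polytree learning, whatever the in-degree. Only the violation on disjoint sets is needed, and in terms of it the optimal factor is exactly $2(1+\epsilon_{\rm sub})$.

We leave open where the threshold for $\epsilon_{\rm set}$ lies within $[1+2\epsilon_{\rm set},\,2+2\epsilon_{\rm set}]$. Moreover, `Split-PT` builds $\Theta(n^3\log n)$ polytrees at once and is not designed for practical use. It would be valuable to reach the same factor with a deterministic or a combinatorial algorithm.

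## A ADDITIONAL MATERIAL FOR SECTION 3

### A.1 PROOF OF LEMMA 3.2

(a) Constraint (3) is immediate. For a polytree $D$, the spaces $H_{D_v+v}$ form a direct sum. So do their intersections with $H_C$, whose dimensions therefore add up to at most $\dim H_C=|C|-1$. This is (4).

(b) Let $\pi\colon\mathbb F_2^N\to\mathbb F_2^N/F$ be the quotient map and put $r:=n-\dim F$. Choose nodes $b_1,\dots,b_r$ such that the vectors $\pi(\chi_{b_i})$ form a basis of the quotient. All vectors in $F$ have even weight, so $\pi(\chi_u)\ne0$ for every node $u$. Put $u$ into the class $C_i$ if $i$ is the largest index that occurs in the expansion of $\pi(\chi_u)$ in this basis. The classes partition $N$, and they are nonempty because $b_i\in C_i$.

Nodes from pairwise different classes have linearly independent images, since their largest indices differ. Thus, if $X\subseteq N$ meets $j$ classes, then $\pi$ has rank at least $j$ on the vectors supported in $X$. It follows that

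$$\dim(H_X\cap F)\le|X|-j=\sum_{i=1}^r(|X\cap C_i|-1)^+.$$

Apply this to $X=P+v$, multiply by $x_{v,P}$, and sum. By (4), the result is at most $\sum_i(|C_i|-1)=n-r=\dim F$. □

### A.2 PROOF OF LEMMA 3.3

Fix a basis of $W$. Form a matrix with one column per token and one block of $\dim W$ rows per copy. The column of a token on the edge $\{c,c'\}$ contains the image in $W$ of its arc in blocks $c$ and $c'$, and is zero elsewhere. The arcs of each edge $e$ form a basis of $V_e$, so the kernel of this matrix is isomorphic to $K$.

Choose a nonsingular square submatrix of maximum size. Its column set $B$ omits exactly $\dim K$ tokens. Let $R_c$ be its set of rows in block $c$. Laplace expansion along the row blocks writes its determinant as a sum over the partitions $B=B_1\cup\dots\cup B_m$ with $|B_c|=|R_c|$. The term of a partition is the product of the minors on $R_c\times B_c$. At least one term is nonzero, and we fix such a partition.

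Each column in $B_c$ is nonzero in block $c$, so $c$ is an endpoint of its edge. Moreover, the arcs of $B_c$ are independent in $W=H_N/V^*$, so they form a polytree together with $P^*$. Giving $B_c$ to $c$ for every copy $c$ is the required placement. □

### A.3 PROOF OF LEMMA 3.4

Throughout, $v$ ranges over the index set $I$ of the matchings. Put $\delta:=1/(4n)$. For a fixed subspace $F\subseteq W$, put $\varphi_v(F):=\mathbb E\dim(V_v\cap F)$. In Steps 1–4 we assume the stronger condition

$$\sum_v\varphi_v(F)\le(1-\delta)\dim F\qquad\text{for every subspace }F\subseteq W, \tag{6}$$

and prove that $\mathbb E\dim K\le m/8$. Step 5 removes this assumption. Taking $F=W$ in (5) or (6) shows that the labels at any fixed copy have expected total dimension at most $n$.

**Step 1: Opening ports.** Let $e(c,v)$ be the edge of $M_v$ at copy $c$. Call the copies in $T:=[t]$ *special*, and call the pairs in $T\times I$ *ports*. For a set $J$ of ports, which we regard as open, let $K(J)$ be the space of flows $z$ such that

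- $z$ is balanced at every copy outside $T$, and
- $z_{e(c,v)}=0$ for every port $(c,v)\notin J$.

Put $\Phi(J):=\mathbb E\dim K(J)$. This function has two properties.

*Supermodularity.* We have $K(J\cap J')=K(J)\cap K(J')$ and $K(J)+K(J')\subseteq K(J\cup J')$. Hence $\Phi(J)+\Phi(J')\le\Phi(J\cap J')+\Phi(J\cup J')$.

*Symmetry within one matching.* Fix $v$ and two special copies $a,b$. Exchange the names $a$ and $b$ in $M_v$ only, letting each edge keep its label. This preserves the distribution of the labelled graph. It also preserves all balance conditions outside $T$, because no endpoint outside $T$ changes. Hence $\Phi$ is invariant under exchanging the ports $(a,v)$ and $(b,v)$.

Now let $J_a:=[a]\times I$, with $J_0=\emptyset$, and define

$$\Delta_a:=\Phi(J_a)-\Phi(J_{a-1})\qquad(1\le a\le t).$$

The projection of $K(J_a)$ onto the edges at copy $a$ has kernel $K(J_{a-1})$. Thus $\Delta_a$ is the expected dimension of the image of this projection. In particular, $\Delta_t\le n$.

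**Step 2: From a whole copy to single ports.** We claim that, for $1\le a<t$,

$$\Delta_a\le\sum_v\big(\Phi(J_a+(a+1,v))-\Phi(J_a)\big). \tag{7}$$

Starting from $J_{a-1}$, open the ports of copy $a$ one at a time. Let $J^v$ be the set of open ports just before $(a,v)$ is opened. It contains neither $(a,v)$ nor $(a+1,v)$, and it is a subset of $J_a$. Symmetry and then supermodularity give

$$\begin{aligned}\Phi(J^v+(a,v))-\Phi(J^v)&=\Phi(J^v+(a+1,v))-\Phi(J^v)\\&\le\Phi(J_a+(a+1,v))-\Phi(J_a).\end{aligned}$$

The left-hand sides sum to $\Delta_a$, which proves (7).

**Step 3: From single ports to the next copy.** Fix $a$ with $1\le a<t$, and put $b:=a+1$ and $T':=T\setminus\{b\}$. For a labelled guiding graph $G$ and a copy $c\notin T'$, let $F_c(G)\subseteq W$ be the space of excesses $\partial_cz$ of the flows $z$ that

- are balanced at every copy outside $T'\cup\{c\}$, and
- vanish on all edges at the copies $b+1,\dots,t$.

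For $c=b$, these flows are exactly the elements of $K(J_b)$. The excess at $b$ is a linear function of the values on the edges at $b$. Therefore

$$\mathbb E\dim F_b(G)\le\Delta_b. \tag{8}$$

Fix $v$. Let $e:=e(b,v)$, and let $c_v$ be the other endpoint of $e$. The summand for $v$ in (7) equals $\mathbb E\dim R_v$, where

$$R_v:=\{z_e: z\in K(J_a+(b,v))\}\subseteq V_e.$$

The event $c_v\in T$ has probability $(t-1)/(m-1)\le t/m$ and is independent of $V_e$. It thus contributes at most $(t/m)\,\varphi_v(W)$ to $\mathbb E\dim R_v$.

For the other case, obtain $G'$ from $G$ by drawing the label of $e$ afresh. Then $G'$ has the same distribution as $G$, and the old label $V_e$ is independent of $G'$. We claim that

$$c_v\notin T\quad\Longrightarrow\quad R_v\subseteq V_e\cap F_{c_v}(G'). \tag{9}$$

Take $z\in K(J_a+(b,v))$, and obtain $z'$ by setting the value on $e$ to zero. Then $z'$ is a flow of $G'$. The port $(b,v)$ was the only open port of $b$, so $z'$ vanishes on all edges at $b,b+1,\dots,t$. In particular, it is balanced at $b$. It is still balanced outside $T\cup\{c_v\}$, and its excess at $c_v$ is $z_e$. Hence $z_e\in F_{c_v}(G')$, which proves (9).

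By (9) and the independence of $V_e$ from $G'$,

$$\mathbb E\big[\dim R_v\cdot\mathbf 1[c_v\notin T]\big]\le\sum_{c\notin T}\mathbb E\big[\varphi_v(F_c(G))\cdot\mathbf 1[c_v=c]\big].$$

For a fixed $c\notin T$, exchange the names $b$ and $c$ in *all* matchings. This preserves the distribution of $G$ and the event $c_v=c$. It fixes every copy in $T'$, and so it exchanges $F_b$ with $F_c$. We may therefore replace $F_c$ by $F_b$ in each summand, and the sum is at most $\mathbb E\,\varphi_v(F_b(G))$.

The subspace $F_b(G)$ is the same for every $v$. We can thus sum over $v$ and apply (6) to each of its realizations. Together with (7) and (8), this gives

$$\Delta_a\le\mathbb E\sum_v\varphi_v(F_b(G))+\frac{nt}{m}\le(1-\delta)\,\Delta_{a+1}+\frac{nt}{m}.$$

Iterating from $\Delta_t\le n$ yields

$$\Delta_1\le n(1-\delta)^{t-1}+\frac{nt}{\delta m}. \tag{10}$$

**Step 4: Bounding the balanced flows.** Let $K_0\subseteq K$ consist of the flows in $K$ that vanish on all edges at the copies $2,\dots,t$. Its codimension in $K$ is at most the total dimension of the labels of these edges. This is at most $nt$ in expectation.

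A flow in $K_0$ is determined by its values on the edges at the remaining copies. Hence $\dim K_0$ is at most the sum, over $c\notin\{2,\dots,t\}$, of the dimension of the projection of $K_0$ onto the edges at $c$. By renaming copies, all these dimensions have the same expectation. For $c=1$, it is at most $\Delta_1$, because $K_0\subseteq K(J_1)$.

Our choice of $t$ gives $(1-\delta)^{t-1}\le1/(16n)$. With (10) and $m=128n^2t$, we conclude that

$$\mathbb E\dim K\le m\Delta_1+nt\le\frac m{16}+4n^2t+nt\le\frac m8.$$

**Step 5: Removing the slack.** Now assume only (5). Independently for each edge, replace its label by $\{0\}$ with probability $\delta$. The new labels satisfy (6), so their space of balanced flows has expected dimension at most $m/8$. Its codimension in the original space $K$ is at most the total dimension of the erased labels. The expectation of this total is at most $\delta\cdot(m/2)\cdot n=m/8$. Hence $\mathbb E\dim K\le m/4$. □

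### A.4 PROOF OF THEOREM 3.5

We use the following standard consequence of the PCP theorem and parallel repetition (Arora et al., 1998; Raz, 1998), applied to bounded-occurrence 3-SAT as in Feige (1998). For every $\eta>0$, there are constants $q$ and $d$ for which the following gap problem is NP-hard. The input consists of $p$ constraints, each on two variables with domains of size at most $q$. Each variable occurs in at most $d$ constraints. In a yes-instance, all constraints can be satisfied simultaneously. In a no-instance, at most $\eta p$ can.

**Players and bundles.** Call the constraints *players*. An *option* of a player is a satisfying assignment to its two variables, and we may assume that each player has one. Create one private *item* for each player. Also create one item for each pair of options of different players that disagree on a variable. The *bundle* of an option consists of its player's private item and the items of all pairs containing the option.

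Options of different players have disjoint bundles exactly if they are consistent, and pairwise consistent options extend to an assignment. This gives the following properties.

- **(B1)** Bundles are nonempty. The bundles of one player contain at most $b:=1+2dq^4$ items in total. Each item occurs in the bundles of at most two players.
- **(B2)** In a yes-instance, all $p$ players can choose pairwise disjoint bundles. In a no-instance, at most $\eta p$ players can.

**Construction.** Let $M\ge1$ be rational. Create one node per player and a *block* of two nodes per item. For a player $v$, let $U_v$ be the union of the blocks of the items in its bundles, and store all subsets of $U_v$. Thus $k\le2b$. Define

$$s_v(P):=\begin{cases}0&\text{if }P\cap U_v=\emptyset,\\ M&\text{if }P\text{ contains all blocks of some bundle of }v,\\ 1&\text{otherwise.}\end{cases}$$

Block nodes have only the empty parent set. All scores are monotone.

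For part 1, take $M=2+2\epsilon$. If one side of a split misses $U_v$, the other side has the full score. Otherwise, the two sides have total score at least 2. So (2) holds with $\epsilon$.

For part 2, take $M=1+2\epsilon$ and consider (1). If $S$ or $T$ misses $U_v$, the submodular inequality holds with equality. If $S$ or $T$ has score $M$, it holds by monotonicity. Otherwise, both sets have score 1, and the left-hand side of (1) is at most $M+1=2(1+\epsilon)$. So $\epsilon_{\rm set}\le\epsilon$.

**Correctness.** In a yes-instance, disjoint bundles give vertex-disjoint stars of total score $Mp$.

In a no-instance, consider any polytree. For each player of score $M$, select a bundle whose blocks lie in its parent set. If two selected bundles shared an item, their players would have two common parents, which creates a cycle of length four. By (B2), at most $\eta p$ players have score $M$, and so $\mathrm{OPT}\le(1+M\eta)p$. For $\alpha<M$, it suffices to choose $\eta$ with $M/(1+M\eta)>\alpha$. □

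### A.5 PROOF OF PROPOSITION 3.6

Take the nodes $w,u_1,\dots,u_k$. The parent set $\{u_1,\dots,u_k\}$ of $w$ has score $1+2\epsilon$, and its nonempty proper subsets have score 1. Each $u_i$ has the single nonempty stored parent set $\{w\}$, of score $2\epsilon$. The checks in Section A.4 show that $\epsilon_{\rm set}\le\epsilon$ and that the scores are subadditive for $\epsilon=1/2$.

From the empty polytree, the best move gives $w$ all $k$ parents. Afterwards, no move at $w$ helps. A move at $u_i$ gains $2\epsilon$ by inserting $(w,u_i)$, but it must delete $(u_i,w)$ and so loses at least $2\epsilon$. Thus the algorithm stops at score $1+2\epsilon$. The arcs $(u_1,w),(w,u_2),\dots,(w,u_k)$ form a polytree of score $1+2\epsilon(k-1)$. □

## B ADDITIONAL MATERIAL FOR SECTION 4

### B.1 PROOF OF THEOREM 4.2

We start from the players and bundles of Section A.4. The idea is to enlarge the blocks and let the score of a player grow so slowly at first that reversing arcs gains almost nothing.

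**Construction.** Put

$$\beta:=1+\epsilon,\qquad M:=2\beta,\qquad \theta:=\min\{2\beta,4\}\in(2,4].$$

Let $r$ be a large integer constant, chosen below. Put $\ell:=2^r$ and $L:=\lceil(M-1)/\epsilon\rceil\,\ell$, so that $L\ge2\ell$. Each item $j$ now has a block $X_j$ of $2L$ nodes, and $U_v$ is defined as before. We store all parent sets of size at most $k:=2Lb$.

Let $h\colon[0,\infty)\to\mathbb R$ be the piecewise linear function with $h(0)=0$ and $h(2^i)=\theta^{i-r}$ for all integers $i\ge0$. Its slope is $\theta^{-r}$ on $[0,1]$ and $(\theta-1)(\theta/2)^i\theta^{-r}$ on $[2^i,2^{i+1}]$. Thus $h$ is increasing and convex, $h(\ell)=1$, and $h(2y)=\theta h(y)$ for $y\ge1$. For $y,y'\ge1$ and integers $i\ge0$, it follows that

$$h(y+y')=\theta\,h\big(\tfrac{y+y'}2\big)\le\beta\big(h(y)+h(y')\big),\qquad h(i+1)-h(i)\le3(i+1)\theta^{-r}. \tag{11}$$

For a player $v$ and a node set $Q$, define

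$$\rho_v(Q):=\max_{B\text{ bundle of }v}\ \min_{j\in B}\frac{(|Q\cap X_j|-L)^+}{L},$$

$$g_v(Q):=\min\{1,h(|Q\cap U_v|)\}+(M-1)\rho_v(Q).$$

Both functions are monotone and depend only on $Q\cap U_v$. Also, $0\le\rho_v\le1$ and $0\le g_v\le M$.

**Claim B.1.** *For disjoint $S,T$, we have $g_v(S\cup T)\le\beta(g_v(S)+g_v(T))$.*

*Proof of Claim.* We may assume that $S,T\subseteq U_v$ and $1\le|S|\le|T|$. There are three cases.

- If $|S|\ge\ell$, then $\beta(g_v(S)+g_v(T))\ge2\beta=M$.
- If $|S|<\ell\le|T|$, then $g_v(T)\ge1$ and the first term of $g_v$ is already saturated on $T$. Each added node raises $\rho_v$ by at most $1/L$. Hence $g_v(S\cup T)\le g_v(T)+(M-1)\ell/L\le g_v(T)+\epsilon\le\beta g_v(T)$.
- If $|T|<\ell$, then $|S\cup T|\le L$, so $\rho_v(S\cup T)=0$. The claim follows from (11). ■

**Claim B.2.** *With $\kappa:=(M+2)\theta^{-r}$, we have $0\le g_v(Q+u)-g_v(Q)\le\kappa\,(|Q\cap U_v|+1)$ for every node $u$.*

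*Proof of Claim.* Let $i:=|Q\cap U_v|$. By (11), the first term of $g_v$ grows by at most $3(i+1)\theta^{-r}$. The function $\rho_v$ can grow only if $i\ge L$. In that case, it grows by at most $1/L\le i/L^2\le i\,4^{-r}\le i\,\theta^{-r}$. ■

Put $\lambda:=2\kappa/\epsilon$ and define

$$\psi(X):=\lambda\binom{|X|}{2}+\sum_{\text{players }v\in X}g_v(X),\qquad s_y(P):=\psi(P+y)-\psi(P).$$

These scores are score-equivalent by definition, and $s_y(\emptyset)=0$ for every node $y$. Since $k$ is constant, the instance is computable in polynomial time.

**The violation.** For a player $v$, we have $s_v(P)=g_v(P)+\lambda|P|$. By Claim B.1, this satisfies (2) with $\epsilon$. For a block node $u$, we have

$$s_u(P)=\lambda|P|+\sum_{\text{players }v\in P}\big(g_v(P+u)-g_v(P)\big).$$

By (B1), at most two summands are nonzero. Each lies between 0 and $\kappa|P|$, by Claim B.2 and because $v\in P\setminus U_v$. Therefore

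$$\lambda|P|\le s_u(P)\le(\lambda+2\kappa)|P|=\beta\lambda|P|,$$

which also implies (2). So all scores are nonnegative and $\epsilon_{\rm sub}\le\epsilon$.

**Correctness.** There are at most $p(1+k)$ nodes. For fixed $\epsilon$ and $\eta$, we have $\beta\lambda(1+k)=O((2/\theta)^r)$. Since $\theta>2$, we can choose $r$ such that $\beta\lambda(1+k)\le\eta$. A polytree $D$ has fewer arcs than nodes, and so

$$\sum_{\text{players }v}g_v(D_v)\ \le\ s(D)\ \le\ \sum_{\text{players }v}g_v(D_v)+\eta p.$$

In a yes-instance, each player takes all blocks of its chosen bundle as parents. This gives vertex-disjoint stars of total score at least $Mp$.

In a no-instance, consider any polytree $D$. For each player with $\rho_v(D_v)>0$, select a bundle attaining the maximum in $\rho_v$. This player has at least $L+1$ parents in each block of that bundle. If two selected bundles shared an item, the two players would have two common parents, and $D$ would contain a cycle. By (B2), at most $\eta p$ players have $\rho_v(D_v)>0$. All other players have $g_v(D_v)\le1$. Hence

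$$s(D)\le p+(M-1)\eta p+\eta p=(1+M\eta)p.$$

Choosing $\eta$ with $M/(1+M\eta)>\alpha$ completes the proof. □

The hardness persists if the scores are made monotone by pruning. Replacing each score by the best score of a subset preserves OPT. It also preserves (2), because a split of $P$ induces a split of its best subset.
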